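\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,float}
\newfloat{algorithm}{t}{lop}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\safe}{\mathsf{safe}}
\newcommand{\Spread}{\textsf{DP-Spread}}
\newcommand{\Swap}{\textsf{DP-Swap}}

\title{On the Equivalence of Near Access-Freeness and Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\emph{``\dots if by some magic a man who had never known it were to compose anew Keats's Ode on a Grecian Urn, he would be an `author'\dots''} --- U.S. 2nd Circuit Opinion, Sheldon v. Metro-Goldwyn Pictures Corp., 1936.
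\end{quote}
\begin{quote}
\emph{``\dots the legal doctrines relating to infractions of what is ordinarily termed the common-law right to intellectual and artistic property are, it is believed, but instances and applications of a general right to privacy\dots''} --- Warren and Brandeis, The Right to Privacy, 1890.
\end{quote}

\begin{abstract}
A generative model is \emph{$k$-near access-free} ($k$-NAF) if, for each protected work, it is within $k$ bits of some ``safe'' model that never saw that work. Vyas, Kakade and Barak proposed this as a form of copyright protection that is easier to achieve than differential privacy (DP). We determine how much easier it is. Every $k$-NAF learner on $n$ datapoints, whatever its safe models, can be converted into an $(\eps,\delta)$-DP generator on $O(2^k n\log(1/\delta)/\eps)$ datapoints whose failure probability on any statistical task is at most twice as large. This is optimal up to a constant factor. Conversely, DP yields NAF with no additional data. Thus, for constant $k$, the two notions have the same sample complexity up to a factor of $\log(1/\delta)$.

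At a further logarithmic cost in data, the conversion is efficient and black-box, and it protects an entire adaptive session. It answers $\ell$ prompts using $\widetilde O(\ell\,2^k n/\eps)$ datapoints, which is again optimal up to logarithms. By comparison, the NAF guarantee for such a session deteriorates to a factor of $2^{k\ell}$ and is known to permit reconstruction of the training set.
\end{abstract}

\section{Introduction}

Vyas, Kakade and Barak~\cite{VKB} gave a mathematical criterion for when the outputs of a generative model do not copy its training data. For every protected work $C$, no output should be more than $2^k$ times as likely as it is under a safe model trained without $C$. Differential privacy~\cite{DMNS} offers a guarantee of a similar shape, but at a cost in data and accuracy. A central motivation for NAF was that copyright protection should not have to pay that cost.

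The definition supports this hope in several ways. Its inequality is one-sided. The safe model for $C$ is arbitrary, and may itself copy every work other than $C$. A NAF learner also need not be stable: printing the first bit of every training point is $1$-NAF, although every point is decisive for the output. Later work found more differences. NAF does not survive repeated prompting~\cite{VA3}, and a NAF model can reveal its whole training set to a user who asks enough questions~\cite{Cohen}.

These observations compare the two properties for a fixed algorithm. They leave open the question that matters when choosing between the notions:
\begin{center}
\emph{What can be generated under near access-freeness that cannot be generated privately?}
\end{center}
Chen et al.~\cite{Chen} list the unclear advantage of NAF over DP among the main difficulties of the framework. To our knowledge, no general conversion from NAF to DP was known.

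\paragraph{Our contributions.}
We show that a budget of $k$ bits can save a factor of about $2^k$ in data, and can never save more. The target of our conversions is the \emph{bagged model}, which runs the given NAF learner on $n$ random points of a larger dataset.

\begin{description}
\item[Equivalence, at an optimal rate:] With
\[
N=O\!\left(\frac{2^k\, n\,\log(1/\delta)}{\eps\,\alpha}\right)
\]
datapoints, for $\eps\le1$, an $(\eps,\delta)$-DP mechanism can sample from a distribution that is pointwise at most $1+\alpha$ times the bagged model (Theorem~\ref{thm:spread}). For inverse-polynomially small $\delta$, this is tight in all five parameters at once (Theorem~\ref{thm:lower}). The reverse conversion is free (Lemma~\ref{lem:converse}).

\item[An efficient black-box algorithm:] Up to logarithmic factors, the same amount of data suffices for an algorithm that only samples from trained models and evaluates their probabilities (Theorem~\ref{thm:swap}). Before releasing an output, it repeatedly swaps training points for others that also explain that output. It never consults the safe models, and it is private even if the learner turns out not to be NAF.

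\item[Protection of whole sessions:] That algorithm keeps the entire transcript private against an adaptive user. It reproduces a session of $\ell$ prompts, to within total variation distance $\alpha$, using $\widetilde O(\ell\,2^kn/(\eps\alpha))$ datapoints. This is optimal up to logarithms. In particular, the factors $2^k$ of a token-level guarantee add up rather than multiply.
\end{description}

We also settle two choices that \cite{VKB} leave to the user. The choice of safe function matters only polynomially, since their two-shard construction can simulate any other (Theorem~\ref{thm:shards}). The choice of divergence matters exponentially, since the equivalence fails for the KL version of NAF (Corollary~\ref{cor:kl}).

\paragraph{Organization.}
Section~\ref{sec:def} sets up the definitions, Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:lower} gives the lower bounds. Sections~\ref{sec:prior} and~\ref{sec:disc} discuss earlier work and what remains open. Proofs omitted from the body appear in full in the appendix.

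\paragraph{Note / Disclaimer.}
Our results compare two mathematical definitions. They take no position on whether either one captures copyright law. Privacy always refers to the generated outputs, as in private prediction~\cite{DF}, and does not cover internal model weights or running time.

\section{Near Access-Free Learners}\label{sec:def}

Datapoints lie in a set $\cZ$ and outputs lie in a countable set $\cY$. A model assigns to each prompt $x$ a distribution $p(\cdot|x)$ on $\cY$. A \emph{learner} maps a training set $z\in\cZ^n$ to a model $p_z$. We write $z_{-a}$ for $z$ without its $a$-th entry. We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural one.

\subsection{$k$-NAF Learners and Private Generation}

\begin{definition}[$k$-NAF learner]\label{def:naf}
A learner is \emph{$k$-NAF on prompt $x$} if there are maps $\safe_1,\dots,\safe_n$ from $\cZ^{n-1}$ to models such that, for all $z\in\cZ^n$, $a\in[n]$ and $y\in\cY$,
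\begin{equation}\label{eq:naf}
p_z(y|x)\le 2^k\,\safe_a(z_{-a})(y|x).
\end{equation}
It is \emph{$k$-NAF} if this holds on every prompt.
\end{definition}

This is the definition of \cite{VKB} with the max-KL divergence, where every datapoint is a protected work. We interpret ``trained without access'' permissively: the safe model may be any function of the other datapoints. This includes their leave-one-out and sharded safe functions. Unprotected data and the training seed can be regarded as part of the learner.

Two datasets in $\cZ^N$ are \emph{neighbors} if they differ in one entry. A mechanism with output distribution $M_D$ is \emph{$(\eps,\delta)$-DP} if $M_D(\cE)\le e^\eps M_{D'}(\cE)+\delta$ for all neighbors $D,D'$ and events $\cE$. An interactive mechanism is $(\eps,\delta)$-DP if this holds for its transcript with every user who asks a bounded number of adaptively chosen prompts. Throughout, $0<\delta\le1/2$.

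Pure DP implies NAF~\cite{VKB}. Approximate DP does too, after a small modification.

\begin{lemma}[From DP to NAF]\label{lem:converse}
Let $M$ be $(\eps,\delta)$-DP on $\cZ^N$. There is a $\log(e^\eps+N\delta)$-NAF learner on $N$ datapoints whose output is within total variation distance $N\delta$ of $M_D$ for every $D$.
\end{lemma}
\begin{proof}
Let $D^a$ be $D$ with entry $a$ replaced by a fixed datapoint. Put $p_D(y)=\min\{M_D(y),\,e^\eps\min_aM_{D^a}(y)\}$, and assign the remaining mass to a new symbol $\star$. That mass is at most $\sum_a\sum_y(M_D(y)-e^\eps M_{D^a}(y))_+\le N\delta$. Hence $p_D\le e^\eps M_{D^a}+N\delta\,\mathbf 1_\star$. The right side does not depend on entry $a$ and has total mass $e^\eps+N\delta$. Normalizing it gives $\safe_a$.
\end{proof}

\paragraph{The bagged model.}
Let $D\in\cZ^N$ with $N\ge n$, and put $N'=N-n+1$. Let $\cI$ be the set of ordered $n$-tuples of distinct indices from $[N]$. For $S\in\cI$, let $D_S\in\cZ^n$ be the corresponding training set. Define
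\[
\mu_D(S,y|x)=\frac{p_{D_S}(y|x)}{|\cI|},\qquad \bar p_D(y|x)=\sum_{S\in\cI}\mu_D(S,y|x).
\]
If $D$ is drawn i.i.d., then a sample from $\bar p_D(\cdot|x)$ has exactly the distribution of the original learner's output on $n$ fresh datapoints. Also, by Jensen's inequality, the cross-entropy loss of $\bar p_D$ is at most the average loss of the models $p_{D_S}$.

\subsection{Further Discussion of the Setting}\label{sec:further}

\paragraph{What is an output?}
It may be a token, an image, a synthetic dataset, or the description of another model. None of our bounds depend on the size of $\cY$ or $\cZ$.

\paragraph{What if $k$ depends on the data?}
The algorithms of \cite{VKB} have a bound $k_x$ that varies with the training set. To cover them, fix a threshold $k$ and replace $p_z(y|x)$ by
\[
\min\Bigl\{p_z(y|x),\ 2^k\min_a\safe_a(z_{-a})(y|x)\Bigr\}.
\]
This is a single iteration of their \textsf{smooth-CP-k} sampler. It satisfies \eqref{eq:naf} for all $z$, and it equals $p_z(y|x)$ whenever $k_x\le k$. Its total mass may be less than one, so we call it a \emph{partial} learner and say that it abstains with the remaining probability. Theorem~\ref{thm:swap} allows partial learners. We write $\beta_D(x)=1-\sum_y\bar p_D(y|x)$ for the abstention probability, which here is at most the fraction of subsamples with $k_x>k$.

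\section{Algorithms for Privacy}\label{sec:alg}

Both algorithms suppress the outputs of the bagged model that rely heavily on one datapoint. The first does so by solving a linear program, and uses the optimal amount of data. The second does so by a random walk, and is efficient.

\subsection{The \Spread{} Algorithm}

In this subsection we fix a prompt and omit it from the notation. For $m:\cI\to[0,\infty)$, write $|m|=\sum_Sm(S)$. Call $m$ \emph{$\tau$-spread} if $\sum_{S\ni j}m(S)\le|m|/\tau$ for every $j\in[N]$. Define
\[
G_\tau(y;D)=\max\bigl\{|m| : 0\le m\le\mu_D(\cdot,y),\ m\text{ is $\tau$-spread}\bigr\}.
\]
This is the largest part of the probability of $y$ in which no datapoint has a share exceeding $1/\tau$.

\begin{algorithm}
\caption{\Spread}
\centering
\fbox{\begin{minipage}{5.4in}
\textbf{Input:} a learner, a dataset $D\in\cZ^N$, and parameters $\eps,\delta$.

\textbf{Weights:} Set $\eta=\eps/4$, $\tau_0=\lceil1/\eta\rceil$ and $\tau_1=\tau_0+\lceil2+\ln(4/\delta)/\eta\rceil$. Let $\pi$ be the distribution on $\{\tau_0,\dots,\tau_1\}$ with $\pi_\tau\propto e^{\eta\tau}$.

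\textbf{Return:} a sample from $M_D=g_D/Z_D$, where
\[
g_D(y)=\sum_\tau\pi_\tau\,G_\tau(y;D),\qquad Z_D=\sum_yg_D(y).
\]
\end{minipage}}
\end{algorithm}

\begin{theorem}[From NAF to DP]\label{thm:spread}
Let the learner be $k$-NAF on $n$ datapoints, let $\eps>0$ and $\alpha\in(0,1]$, and suppose
\[
N\ \ge\ n+\frac{8\cdot2^kn}{\alpha}\left(1+\frac{\ln(11/\delta)}{\eps}\right).
\]
Then \Spread{} is $(\eps,\delta)$-DP, and $M_D(y)\le(1+\alpha)\,\bar p_D(y)$ for every $D$ and $y$.
\end{theorem}

A \emph{statistical task} consists of a family of distributions on $\cZ$ and a set of acceptable outputs for each of them. An algorithm solves it with failure probability $\beta$ if, on i.i.d.\ data from any member of the family, its output is acceptable with probability at least $1-\beta$. Taking $\alpha=1$ and recalling Lemma~\ref{lem:converse} gives the following.

\begin{corollary}[Equivalence]\label{cor:equiv}
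Fix a statistical task and $\eps\le1$. If a $k$-NAF learner solves it from $n$ datapoints with failure probability $\beta$, then an $(\eps,\delta)$-DP mechanism solves it from $O(2^kn\log(1/\delta)/\eps)$ datapoints with failure probability $2\beta$. If an $(\eps,\delta)$-DP mechanism solves it from $N$ datapoints with failure probability $\beta$, then a $\log(e^\eps+N\delta)$-NAF learner solves it from $N$ datapoints with failure probability $\beta+N\delta$.
\end{corollary}

In particular, sample complexity lower bounds for approximate DP transfer to NAF. Before proving the theorem, we show why subsampling alone is not enough.

\begin{example}
Let $n=3$. The learner outputs a value that appears at least twice in its training set, and a blank if there is none. Given two of the datapoints, there are at most three possible outputs, so it is $(\log3)$-NAF. Suppose $y$ appears exactly twice in $D$. The bagged model outputs $y$ with probability $6/(N(N-1))$, and with probability zero once either copy is replaced. So it is not private for any smaller $\delta$. Mixing in the safe models would not help, since they output datapoints verbatim. On the other hand, if $y$ appears $c$ times, then every tuple that produces it contains two of those $c$ indices. Hence $G_\tau(y;D)=0$ for $\tau>c/2$, and \Spread{} suppresses rare values.
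\end{example}

\paragraph{Proof of Theorem~\ref{thm:spread}.}
NAF provides a different safe model for each datapoint. The first step is that, after bagging, one function bounds the contributions of all datapoints.

\begin{lemma}[A common envelope]\label{lem:envelope}
There is $h_D:\cY\to[0,\infty)$ with $\sum_yh_D(y)=2^kn/N'$ such that $\sum_{S\ni j}\mu_D(S,y)\le h_D(y)$ for all $j$ and $y$.
\end{lemma}
\begin{proof}
Let $R$ range over the $|\cI|/N'$ ordered tuples of $n-1$ distinct indices, and put
\[
h_D(y)=\frac{2^k}{|\cI|}\sum_{a=1}^n\sum_R\safe_a(D_R)(y).
\]
A tuple $S$ containing $j$ is determined by the position $a$ of $j$ and by $R=S_{-a}$. Apply \eqref{eq:naf} to it at position $a$.
\end{proof}

If $\bar p_D(y)\ge\tau h_D(y)$, then $\mu_D(\cdot,y)$ is itself $\tau$-spread and $G_\tau(y;D)=\bar p_D(y)$. So in every case $0\le\bar p_D(y)-G_\tau(y;D)\le\tau h_D(y)$. Since $\tau_1\le4+4\ln(11/\delta)/\eps$, summing over $y$ gives
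\[
Z_D\ge1-\tau_12^kn/N'\ge1-\alpha/2 .
\]
Together with $g_D\le\bar p_D$, this proves $M_D\le(1+\alpha)\bar p_D$.

For privacy, let $D,D'$ differ at index $j$, let $\tau\ge2$, and let $m$ attain $G_\tau(y;D)$. Let $m'$ be $m$ with all tuples containing $j$ set to zero. Then $m'\le\mu_{D'}(\cdot,y)$ and $|m'|\ge(1-1/\tau)|m|$. For any index $i$ we have $\sum_{S\ni i}m'(S)\le|m|/\tau\le|m'|/(\tau-1)$. Therefore
\[
G_\tau(y;D)\le\frac{\tau}{\tau-1}\,G_{\tau-1}(y;D').
\]
For $\tau>\tau_0$ we have $\tau/(\tau-1)\le e^\eta$ and $\pi_\tau=e^\eta\pi_{\tau-1}$. Also $\pi_{\tau_0}\le e^{-\eta(\tau_1-\tau_0)}\le\delta_0$, where $\delta_0=e^{-2\eta}\delta/4$. Hence, for every event $\cE$,
\[
g_D(\cE)\le e^{2\eta}g_{D'}(\cE)+\delta_0 .
\]
Exchanging the datasets and taking $\cE=\cY$ gives $Z_{D'}\le e^{2\eta}Z_D+\delta_0$. Finally, as $Z_D\ge1/2$,
\[
M_D(\cE)\le\frac{e^{2\eta}Z_{D'}M_{D'}(\cE)+\delta_0}{Z_D}\le e^{4\eta}M_{D'}(\cE)+2(e^{2\eta}+1)\delta_0\le e^\eps M_{D'}(\cE)+\delta. \tag*{$\square$}
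\]

\subsection{A Black-Box Oracle Algorithm}

\Spread{} examines every subsample and answers only one prompt. We now remove both limitations. As for the \textsf{CP-k} algorithm of \cite{VKB}, we assume that trained models support sampling and probability evaluation. An \emph{oracle call} either samples from $p_z(\cdot|x)$ or evaluates $p_z(y|x)$, for a training set $z$ of our choice.

\Swap{} (Algorithm~\ref{alg:swap}) draws an output $y$ from a random subsample, and then tries to recreate $y$ independently. It visits each position of the subsample and searches at random for a datapoint that, in this position, gives $y$ a comparable probability. Every attempt carries a small risk of ending the session. Thus $y$ is likely to be released only if substitutes are easy to find.

\begin{algorithm}
\caption{\Swap}\label{alg:swap}
\centering
\fbox{\begin{minipage}{5.7in}
\textbf{Input:} oracle access to a learner, a dataset $D\in\cZ^N$, and parameters $\eps,\delta$.

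\textbf{Set:} $L=\lceil\ln(20/\delta)\rceil$, $\lambda=8L/\eps$ and $\gamma=\lambda/(\lambda+N')$. To \emph{refuse} is to output $\bot$ and end the session.

\medskip
\textbf{On each prompt $x$:}
\begin{enumerate}\itemsep0pt
\item Draw $S\in\cI$ uniformly and $y\sim p_{D_S}(\cdot|x)$. Refuse if the learner abstains. Write $w(T)=p_{D_T}(y|x)$ for $T\in\cI$.
\item Run $\mathrm{Poisson}(L)$ independent tests. A test sets $T\gets S$, draws $t\in[L]$ uniformly, and performs $t$ sweeps. A \emph{sweep} sets $T\gets\textsc{Swap}(T,a)$ for each $a\in[n]$, in a fresh uniformly random order.
\item Refuse as soon as a swap fails. If none fails, output $y$.
\end{enumerate}

\textsc{Swap}$(T,a)$: Draw $u$ uniformly from $(0,w(T))$. Then repeat the following \emph{attempt}:
\begin{itemize}\itemsep0pt
\item With probability $\gamma$, fail.
\item Otherwise, draw $i$ uniformly from the $N'$ indices not in $T_{-a}$. Let $T'$ be $T$ with $i$ in position $a$. If $w(T')\ge u$, return $T'$.
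\end{itemize}
\end{minipage}}
\end{algorithm}

\begin{theorem}[Guarantees for \Swap]\label{thm:swap}
Let $\eps\in(0,1]$ and $N\ge n\lambda$. The following hold for every learner, possibly partial.
\begin{itemize}
\item (Privacy) \Swap{} is $(\eps,\delta)$-DP, regardless of the number of prompts.
\item (Model Degradation) On prompt $x$, it outputs each $y$ with probability at most $\bar p_D(y|x)$. If the learner is $k$-NAF on $x$, it refuses with probability at most
\[
\beta_D(x)+\frac{16\,L^3\,2^kn}{\eps N}.
\]
\item (Oracle Complexity) If the learner is $k$-NAF on $x$, the expected number of oracle calls on that prompt is at most $2+2L^22^kn$.
\end{itemize}
\end{theorem}

For a $k$-NAF learner that does not abstain, take $N\ge16L^3\ell\,2^kn/(\eps\alpha)$. A session of $\ell$ prompts then ends in refusal with probability at most $\alpha$. Every other transcript is at most as likely as under $\bar p_D$. So the whole session is within total variation distance $\alpha$ of a session with the bagged model.

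\paragraph{Why the test is private.}
Checking once that every point of $S$ has many substitutes would not suffice, because those substitutes might fail the same check. Checking recursively would take exponential time. We avoid the recursion as follows. Let $d_t(S)$ be the probability of failing within $t$ sweeps from $S$. The output is released with probability exactly
\[
e^{-\Phi(S)},\qquad\text{where }\Phi(S)=d_1(S)+\dots+d_L(S).
\]
The sum telescopes along the walk, so one sweep increases $\Phi$ by at most $1$ in expectation. The walk is also reversible. These two facts let us charge the releases whose subsample contains a given index $j$ to the subsamples one sweep away. The charge is small, because any swap is at least $\lambda$ times more likely to fail than to select $j$. Each round therefore costs an amount of privacy proportional to its $\Phi$, and a session is unlikely to survive until these values sum to more than $L$. Appendix~\ref{app:swap} gives the proof.

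\paragraph{Language models.}
Suppose each next-token distribution is $k$-NAF. A text of $\ell$ tokens is then only guaranteed to be $k\ell$-NAF, so Theorem~\ref{thm:spread} would require a factor of $2^{k\ell}$ in data. If we instead treat every prefix as a prompt, Theorem~\ref{thm:swap} requires a factor of $\widetilde O(\ell\,2^k/(\eps\alpha))$. The text then follows the model that is bagged token by token. The token-level values of $k_x$ reported in \cite{VKB} average below one bit.

\subsection{Handling Refusals}

If each answer only needs to be accurate individually, we can restart after a refusal and try the same prompt again. The amount of data then grows sublinearly in $\ell$.

\begin{corollary}\label{cor:sqrt}
For every $k$-NAF learner and $\eps\le1$, there is an $(\eps,\delta)$-DP oracle algorithm on $\widetilde O(2^kn\sqrt\ell/\eps)$ datapoints that answers all of $\ell$ adaptive prompts with probability at least $1-\delta$. Given the history, it answers a prompt $x$ by $y$ with probability at most $2\bar p_D(y|x)$. Here $\widetilde O$ hides powers of $\log(\ell/\delta)$.
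\end{corollary}

\subsection{Two Shards Are Enough}

The \textsf{CP-$\Delta$} algorithm of \cite{VKB} is useful when models trained on two disjoint shards overlap. One might hope that a better safe function could solve tasks on which no accurate learner has such overlap. Up to a polynomial increase in data, it cannot. Write $\mathsf H^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$.

\begin{theorem}\label{thm:shards}
Let the learner be $k$-NAF on $x$. Let $D_1,D_2$ be independent i.i.d.\ samples of size $N\ge n$ from any one distribution. Then
\[
\E\,\mathsf H^2\bigl(\bar p_{D_1}(\cdot|x),\bar p_{D_2}(\cdot|x)\bigr)\le 2^kn^2/N'.
\]
\end{theorem}

When two shard models are at total variation distance $v$, \textsf{CP-$\Delta$} has $k_x\le-\log(1-v)$ and is within distance $v$ of both~\cite[Section 3.1]{VKB}. Since $v\le\sqrt{2\mathsf H^2}$, shards of size $N\gg2^kn^2$ let it reproduce the bagged model with $k_x$ close to zero, with high probability.

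\section{Lower Bounds}\label{sec:lower}

We now show that NAF can indeed save a factor of $2^k$. This remains true for large $\eps$, such as $\eps=k$.

\begin{theorem}[Optimality]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n,k\ge2$, $\ell\ge1$, $\eps>0$, $\alpha\in(0,0.9]$ and
\[
\delta\le\left(\frac{\alpha\min\{\eps,1\}}{2^kn\ell}\right)^{C(1+\eps)},
\qquad\text{and put}\qquad N_0=\frac{c\,2^kn\ln(1/\delta)}{\eps\alpha}.
\]
There is a promptless $k$-NAF learner on $n$ datapoints such that:
\begin{enumerate}
\item[(a)] It succeeds with probability at least $\alpha$ on every distribution of some statistical task. Every $(\eps,\delta)$-DP mechanism on at most $N_0$ datapoints succeeds with probability at most $\alpha/10$ on one of these distributions.
\item[(b)] Let $\alpha\le1/4$. If an $(\eps,\delta)$-DP mechanism on $N\ge n$ datapoints is, for every $D$, within total variation distance $\alpha$ of $\ell$ independent samples from $\bar p_D$, then $N\ge\ell N_0$.
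\end{enumerate}
\end{theorem}

Part (a) with $\alpha=0.9$ matches Corollary~\ref{cor:equiv}. Part (b) with $\ell=1$ matches Theorem~\ref{thm:spread}. For general $\ell$, it matches Theorem~\ref{thm:swap} up to a factor of $O(\log^2(1/\delta))$.

\paragraph{The learner.}
A datapoint is a vector of $q$ labels from $\{0,1\}^b$. Let $f(z,z')$ be the label in the first coordinate on which two datapoints agree, or a blank if there is none. With $n'=\lfloor n/2\rfloor$, the learner outputs $f(z_{2r-1},z_{2r})$ for a uniformly random $r\in[n']$.

Consider a datapoint in pair $r$. The value of $f$ on that pair lies in the set $\Lambda$ consisting of the blank and the $q$ labels of its partner. Hence
\[
p_z\le\frac1{n'}\Bigl(\sum_{r'\ne r}\mathbf 1_{f(z_{2r'-1},z_{2r'})}+\sum_{y\in\Lambda}\mathbf 1_y\Bigr).
\]
The right side does not depend on this datapoint, and its mass is at most $1+q/n'$. So the learner is $k$-NAF for $q=\lfloor(2^k-1)n'\rfloor$. It releases a label after seeing it twice, whereas a private mechanism must see a label about $\ln(1/\delta)/\eps$ times. Appendix~\ref{app:lower} turns this into a proof. The same learner separates the two divergences considered in \cite{VKB}.

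\begin{corollary}[The KL version]\label{cor:kl}
Replace \eqref{eq:naf} by the requirement $\mathsf{KL}(p_z\,\|\,\safe_a(z_{-a}))\le2$. For $n\ge4$ and sufficiently small $\delta$, some task can be solved under this requirement from $n$ datapoints with failure probability $0.1$, while $(1,\delta)$-DP requires $\Omega(2^{n/2}\log(1/\delta))$ datapoints even for failure probability $0.9$.
\end{corollary}

\section{Related works}\label{sec:prior}

Vyas et al.~\cite{VKB} show that pure private prediction implies NAF, and note that the converse need not hold for a given model. Elkin-Koren et al.~\cite{EK} prove the closest earlier conversion. If models trained on independent samples are at expected total variation distance $v$, they obtain a private generator with error $2v/(1+v)+O(\eta)$, using $\widetilde O(\log(1/\delta)/(\eta\eps))$ times more data. Afzali et al.~\cite{Afzali} obtain private samplers from learners that are accurate in total variation. Both assume that independently trained models overlap. A $1$-NAF learner can produce models with disjoint supports, so neither result applies to NAF learners in general.

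Chen et al.~\cite{Chen} compare NAF and DP experimentally. Li et al.~\cite{VA3} attack NAF through repeated prompting. Cohen~\cite{Cohen} proves that NAF permits reconstruction, and that DP training on suitably deduplicated data gives a clean-room guarantee. Theorem~\ref{thm:swap} shows that the weakness under repeated prompting can be repaired for every NAF learner.

Bun et al.~\cite{Bun} relate DP to replicability and other stability notions, with polynomial overhead. Blanc et al.~\cite{Blanc} do the same for all privacy measures satisfying four axioms. One of these is strong composition, whereas NAF budgets add linearly. Ghazi et al.~\cite{OneSided} show that subsampling makes a one-sided DP mechanism two-sided. Their hypothesis compares a mechanism with itself on a smaller dataset, while the safe models in \eqref{eq:naf} obey no constraint at all. Condition \eqref{eq:naf} amounts to a bound on the maximal leakage~\cite{IWK} of each datapoint given the others. Optimal rates for private sampling on a known finite domain are given in \cite{RSSS,Bi}.

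Our algorithms use several existing ideas. The plausible deniability test of Bindschaedler et al.~\cite{BSG} releases an output generated from one seed record if enough other records could have generated it, and it is private when the threshold is randomized. It is the analogue of our test for $n=1$, where substitutes do not need to be checked in turn. \Spread{} draws on propose-test-release~\cite{DL}, on linear programs that cap each individual's contribution~\cite{KNRS}, and on deletion-based stability tests~\cite{UserLevel}. A swap is a slice sampling step~\cite{Neal} with an added chance of failure. Charging privacy loss to the probability of halting is in the spirit of the sparse vector technique~\cite{DR} and of target charging~\cite{CL}.

\section{Discussion}\label{sec:disc}

For small $k$, near access-freeness and approximate differential privacy permit the same tasks with nearly the same data. The one-sided inequality and the free choice of safe models together save at most a logarithmic factor. Any larger statistical advantage must come from tolerating a large $k$ or a weaker divergence. That advantage can be real: for budgets of hundreds of bits, as in the diffusion experiment of \cite{VKB}, Theorem~\ref{thm:lower} rules out any useful general conversion.

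Some questions remain. We do not know whether an efficient algorithm can avoid the extra factor of $\log^2(1/\delta)$. \Swap{} needs output probabilities, which some generative models do not provide. Finally, each of its oracle calls may involve retraining. It runs in polynomial time whenever the learner does, but it would be practical only where replacing one datapoint is cheap.

\appendix

\section{Proof of Theorem~\ref{thm:swap}}\label{app:swap}

Note that $L\ge3$ and $\lambda\ge24$. The assumption $N\ge n\lambda$ gives $N'\ge N/2$ and $N'\ge\lambda$.

\subsection{The Walk}

Fix $D$, $x$ and $y$, and abbreviate $\mu(S)=\mu_D(S,y|x)=w(S)/|\cI|$. Only tuples with $w(S)>0$ are ever visited, and all sums are restricted to them. Recall that $d_t(S)$ is the probability of failing within $t$ sweeps from $S$, and $\Phi(S)=\sum_{t=1}^Ld_t(S)$. These depend on $D,x,y$, and $Ld_1\le\Phi\le L$.

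Each test fails with probability $\Phi(S)/L$. So the probability that none of $\mathrm{Poisson}(L)$ tests fails is $e^{-\Phi(S)}$. The probabilities of answering $y$ and of refusing are therefore
\begin{equation}\label{eq:g}
g_D(y|x)=\sum_S\mu(S)e^{-\Phi(S)},\qquad
\rho_D(x)=\beta_D(x)+\sum_{y,S}\mu(S)\bigl(1-e^{-\Phi(S)}\bigr).
\end{equation}

Consider $\textsc{Swap}(T,a)$ and let $R=T_{-a}$. An index $i\notin R$ \emph{qualifies} if placing it in position $a$ gives weight $w\ge u$. Let $c_{a,R}(u)$ be the number of qualifying indices. An attempt fails with probability $\lambda/(\lambda+N')$ and proposes each candidate with probability $1/(\lambda+N')$. Hence, given $u$,
\begin{equation}\label{eq:urn}
\Pr[\text{the swap fails}]=\frac{\lambda}{\lambda+c_{a,R}(u)},\qquad
\Pr[\text{the swap selects }i]=\frac{\mathbf 1[i\text{ qualifies}]}{\lambda+c_{a,R}(u)}.
\end{equation}
Let $Q_a(T,T')$ be the probability that the swap returns $T'$. If $T_{-a}=T'_{-a}=R$, then
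\[
w(T)\,Q_a(T,T')=\int_0^{\min\{w(T),w(T')\}}\frac{du}{\lambda+c_{a,R}(u)},
\]
which is symmetric in $T$ and $T'$. Since the rows of $Q_a$ sum to at most one, it follows that
\begin{equation}\label{eq:substat}
\sum_T\mu(T)Q_a(T,T')\le\mu(T').
\end{equation}
Let $P(T,T')$ be the probability that a sweep from $T$ succeeds and ends at $T'$. Each order of the positions is as likely as its reverse, so
\begin{equation}\label{eq:rev}
\mu(T)P(T,T')=\mu(T')P(T',T).
\end{equation}

\subsection{Degradation and Oracle Complexity}

By \eqref{eq:g}, $g_D\le\bar p_D$. Now suppose the learner is $k$-NAF on $x$. For any position $a$, by \eqref{eq:urn} and \eqref{eq:naf},
\begin{align*}
\sum_T\mu(T)\Pr[\textsc{Swap}(T,a)\text{ fails}]
&=\frac1{|\cI|}\sum_R\int_0^\infty\frac{\lambda\,c_{a,R}(u)}{\lambda+c_{a,R}(u)}\,du\\
&\le\frac{\lambda}{|\cI|}\sum_R\ \max_{T:\,T_{-a}=R}w(T)
\ \le\ \frac{\lambda2^k}{|\cI|}\sum_R\safe_a(D_R)(y|x).
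\end{align*}
The sum of the last expression over $y$ is $\lambda2^k/N'$. Start the walk from the measure $\mu$ and condition on the orders of all sweeps. By \eqref{eq:substat}, the surviving measure before each swap is pointwise at most $\mu$. So $\sum_{y,S}\mu(S)d_t(S)\le tn\lambda2^k/N'$, and
\begin{equation}\label{eq:fail}
\sum_{y,S}\mu(S)\bigl(1-e^{-\Phi(S)}\bigr)\le\sum_{y,S}\mu(S)\Phi(S)\le\frac{L^2n\lambda2^k}{N'}\le\frac{16L^32^kn}{\eps N}.
\end{equation}
This proves the bound on refusal.

Each attempt fails with probability $\gamma$ independently of the past, and the round stops at the first failure. So $\gamma$ times the expected number of attempts equals the left side of \eqref{eq:fail}. The expected number of attempts is thus at most $L^2n2^k(\lambda+N')/N'\le2L^22^kn$. Each attempt makes at most one oracle call, and two more are used to draw $y$ and evaluate $w(S)$.

\subsection{Privacy}

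The rest of the proof does not use NAF. Fix neighbors $D,D'$ that differ at index $j$. We write $\Phi$ for the function defined by $D$ and $\Phi'$ for the one defined by $D'$.

\begin{lemma}[Subsamples without $j$]\label{lem:without}
If $j\notin S$, then $\Phi'(S)\le(1+3/\lambda)\Phi(S)$ and $\Phi(S)\le(1+3/\lambda)\Phi'(S)$.
\end{lemma}
\begin{proof}
Consider a modified walk from $S$ in which $j$ never qualifies. It has the same distribution under $D$ and $D'$. Couple it with the true walk under $D$ as follows. While the two agree, they use the same position and the same $u$. If the true walk selects $j$, we say that they \emph{split}, and from this swap on the modified walk makes its own choices. Otherwise both take the same outcome. This is a valid coupling: by \eqref{eq:urn}, the true outcome conditioned on not being $j$ is distributed as the modified outcome.

At each swap before a split, \eqref{eq:urn} shows that the probability of splitting is at most $1/\lambda$ times the probability of failing together. Let $\varphi$ be the probability of failing together, before any split, within $t$ sweeps. Summing over swaps, a split occurs within $t$ sweeps with probability at most $\varphi/\lambda$. So both walks fail within $t$ sweeps with a probability in $[\varphi,(1+1/\lambda)\varphi]$. Thus $d_t(S)$ is within a factor $1+1/\lambda$ of its modified counterpart. The same holds under $D'$. Sum over $t$ and use $(1+1/\lambda)^2\le1+3/\lambda$.
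\end{proof}

\begin{lemma}[Subsamples with $j$]\label{lem:with}
For every $x$ and $y$,
\[
\sum_{S\ni j}\mu(S)e^{-\Phi(S)}\ \le\ \frac{e}{\lambda L}\sum_S\mu(S)e^{-\Phi(S)}\Phi(S)\ +\ e^{1-L}\sum_S\mu(S)d_1(S).
\]
\end{lemma}
\begin{proof}
Let $T$ be the result of one sweep from $S$, with the convention $\Phi(T)=L$ if the sweep fails. By the Markov property,
\[
\E\,\Phi(T)=\sum_{t=1}^Ld_{t+1}(S)=\Phi(S)+d_{L+1}(S)-d_1(S)\le\Phi(S)+1.
\]
Jensen's inequality gives
\[
e^{-\Phi(S)}\le e\cdot\E\,e^{-\Phi(T)}=e\sum_{T\in\cI}P(S,T)e^{-\Phi(T)}+e^{1-L}d_1(S).
\]
Multiply by $\mu(S)$, sum over $S\ni j$, and apply \eqref{eq:rev}:
\[
\sum_{S\ni j}\mu(S)e^{-\Phi(S)}\le e\sum_T\mu(T)e^{-\Phi(T)}\sum_{S\ni j}P(T,S)+e^{1-L}\sum_S\mu(S)d_1(S).
\]
A sweep redraws every position. So it can end at a tuple containing $j$ only if one of its swaps selects $j$, even when it starts from such a tuple. By \eqref{eq:urn}, each swap selects $j$ with at most $1/\lambda$ times the probability that it fails. Summing over the swaps of the sweep gives $\sum_{S\ni j}P(T,S)\le d_1(T)/\lambda\le\Phi(T)/(\lambda L)$.
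\end{proof}

\begin{lemma}[Refusals]\label{lem:refuse}
For every $x$, we have $\sum_{y,S}\mu(S)d_1(S)\le2\rho_D(x)$ and $\rho_D(x)\le(1+7/\lambda)\rho_{D'}(x)$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:g} and $1-e^{-\Phi}\ge1-e^{-d_1}\ge d_1/2$. Every swap fails with probability at least $\lambda/(\lambda+N)$, so
\[
d_1(S)\ge1-(1+\lambda/N)^{-n}\ge\frac{n\lambda}{N+n\lambda}\ge\frac{n\lambda}{2N}.
\]
An abstention always causes a refusal. Hence, on every dataset, the refusal probability is at least $n\lambda/(4N)$. In particular, $n/N\le4\rho_{D'}(x)/\lambda$.

The subsample contains $j$ with probability $n/N$. If it does not, the trained model is the same under $D$ and $D'$. In that case Lemma~\ref{lem:without} and concavity give $1-e^{-\Phi}\le(1+3/\lambda)(1-e^{-\Phi'})$. Thus $\rho_D(x)\le n/N+(1+3/\lambda)\rho_{D'}(x)\le(1+7/\lambda)\rho_{D'}(x)$.
\end{proof}

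\paragraph{The whole session.}
By averaging over the user's randomness, it suffices to consider a deterministic user who asks a bounded number of prompts. A transcript $\omega$ lists answers $y_1,\dots,y_m$, after which either the user stops or the algorithm refuses. The prompts $x_1,x_2,\dots$ are determined by the earlier answers, and
\begin{equation}\label{eq:product}
\Pr\nolimits_D[\omega]=\mathrm{end}_D(\omega)\prod_{i=1}^mg_D(y_i|x_i),
\end{equation}
where $\mathrm{end}_D(\omega)$ is $1$ if the user stops and $\rho_D(x_{m+1})$ otherwise. Let $S_1,\dots,S_m$ be the subsamples drawn in the answered rounds. Let $\Phi_i$ be the value of $\Phi(S_i)$ for $D,x_i,y_i$, and put $\Psi=\Phi_1+\dots+\Phi_m$.

Given its subsample and candidate output, a round is answered with probability $e^{-\Phi}$. So $\mathbf 1[m\ge i]\,e^{\Phi_1+\dots+\Phi_i}$, for $i\ge0$, is a nonnegative supermartingale that starts at $1$. The maximal inequality gives
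\begin{equation}\label{eq:tail}
\Pr\nolimits_D[\Psi>v]\le e^{-v}\quad(v\ge0),\qquad\text{and hence}\qquad\E_D(\Psi-L)_+\le e^{-L}.
\end{equation}
Let $\cE$ be a set of transcripts. We cover the executions that produce it by three cases.

\emph{Case 1: $\Psi>L$.} This has probability at most $e^{-L}$.

\emph{Case 2: $\Psi\le L$ and no $S_i$ contains $j$.} The probability of $(\omega,S_1,\dots,S_m)$ under $D$ is
\[
\mathrm{end}_D(\omega)\prod_i\mu_D(S_i,y_i|x_i)\,e^{-\Phi_i}.
\]
Under $D'$ the factors $\mu$ are unchanged. By Lemma~\ref{lem:without}, the sum of the $\Phi_i$ increases by at most $3L/\lambda$. By Lemma~\ref{lem:refuse}, $\mathrm{end}_D(\omega)\le e^{7/\lambda}\mathrm{end}_{D'}(\omega)$. So this case contributes at most $e^{(3L+7)/\lambda}\Pr_{D'}[\cE]$.

\emph{Case 3: some $S_i$ contains $j$.} Take a union bound over $i$. The probability that the transcript is $\omega$ and $j\in S_i$ is \eqref{eq:product} with its $i$-th factor replaced by the left side of Lemma~\ref{lem:with}. Apply that lemma, and sum over $\omega\in\cE$ and $i\le m$. By \eqref{eq:tail}, its first term contributes
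\[
\frac{e}{\lambda L}\,\E_D[\mathbf 1_\cE\,\Psi]\le\frac e\lambda\Pr\nolimits_D[\cE]+e^{-L}.
\]
For its second term, extend the sum to all transcripts with $m\ge i$. The factors that follow round $i$ then sum to one. Summing over $y_i$ gives at most $2e^{1-L}\rho_D(x_i)$, by Lemma~\ref{lem:refuse}. Summing over $y_1,\dots,y_{i-1}$ gives at most $2e^{1-L}$ times the probability of a refusal in round $i$. A session has at most one refusal, so the total over $i$ is at most $2e^{1-L}$.

Adding the three cases,
\[
\Bigl(1-\frac e\lambda\Bigr)\Pr\nolimits_D[\cE]\le e^{(3L+7)/\lambda}\Pr\nolimits_{D'}[\cE]+(2+2e)e^{-L}.
\]
Since $\lambda\ge24$, we have $(1-e/\lambda)^{-1}\le e^{4/\lambda}\le2$. Finally, $(3L+11)/\lambda\le8L/\lambda=\eps$ and $2(2+2e)e^{-L}\le20e^{-L}\le\delta$. \hfill$\square$

\section{Other Proofs for Section~\ref{sec:alg}}

\begin{proof}[Proof of Corollary~\ref{cor:sqrt}]
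Put $B=3\ell+\lceil8\ln(1/\delta)\rceil$, $\eps_0=\eps/(3\sqrt{B\ln(2/\delta)})$ and $\delta_0=\delta/(2B)$. Run \Swap{} with parameters $(\eps_0,\delta_0)$. After a refusal, start a new session with the same prompt, and give up after the $B$-th refusal.

By advanced composition~\cite[Theorem 3.20]{DR}, an adaptive sequence of $B$ mechanisms that are each $(\eps_0,\delta_0)$-DP is
\[
\bigl(\eps_0\sqrt{2B\ln(1/\delta')}+B\eps_0(e^{\eps_0}-1),\ B\delta_0+\delta'\bigr)\text{-DP}
\]
for every $\delta'>0$. With $\delta'=\delta/2$, this gives $(\eps,\delta)$-DP.

By Theorem~\ref{thm:swap}, $\widetilde O(2^kn\sqrt\ell/\eps)$ datapoints ensure $\rho_D(x)\le1/2$ for all $x$. So $y$ is returned with probability at most $g_D(y|x)/(1-\rho_D(x))\le2\bar p_D(y|x)$. Giving up requires $B\ge\frac34(\ell+B)$ refusals among the first $\ell+B$ rounds. The number of these refusals is stochastically dominated by $\mathrm{Binomial}(\ell+B,1/2)$. By Hoeffding's inequality, giving up has probability at most $e^{-(\ell+B)/8}\le\delta$.
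\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shards}]
The Efron--Stein inequality~\cite[Theorem 3.1]{BLM} states that $\mathrm{Var}\,X\le\sum_j\E(X-X_j)^2$ whenever $X$ is a square-integrable function of independent variables and each $X_j$ is a function of all but the $j$-th. Fix $y$ and let $s_j=\sum_{S\ni j}\mu_D(S,y)$. Take $X=\sqrt{\bar p_D(y)}$ and $X_j=\sqrt{\bar p_D(y)-s_j}$, which does not depend on entry $j$. Then $(X-X_j)^2\le s_j^2/\bar p_D(y)$, with $0/0=0$. We have $\sum_js_j=n\bar p_D(y)$, and $s_j\le h_D(y)$ by Lemma~\ref{lem:envelope}. So $\mathrm{Var}\,X\le n\,\E h_D(y)$. Since $\mathsf H^2(p,q)=\frac12\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$,
\[
\E\,\mathsf H^2(\bar p_{D_1},\bar p_{D_2})=\sum_y\mathrm{Var}\sqrt{\bar p_D(y)}\le2^kn^2/N'. \qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Choose the label length so that $2^b\ge\ell/\delta$, and put $t=\lfloor\ln(1/\delta)/(2\eps)\rfloor$.

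\begin{lemma}[Rare labels stay hidden]\label{lem:hidden}
Let $D$ be built from $H$ independent uniform labels according to a fixed pattern, in which each label is used in at most $t$ datapoints. If an $(\eps,\delta)$-DP mechanism outputs at most $\ell$ strings, then they include one of the $H$ labels with probability at most $H(t+1)\sqrt\delta$.
\end{lemma}
\begin{proof}
Fix one label $\sigma$, and let $D^\circ$ be $D$ with each use of this label replaced by $0^b$. Applying the DP inequality at most $t$ times gives $M_D(\cE)\le e^{\eps t}(M_{D^\circ}(\cE)+t\delta)$ for every $\cE$. Let $\cE$ be the event that the output includes $\sigma$, and average over the labels. As $D^\circ$ is independent of $\sigma$, the result is at most $e^{\eps t}(\ell2^{-b}+t\delta)\le(t+1)\sqrt\delta$. Take a union bound over the labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $q=\lfloor(2^k-1)n'\rfloor$ we have $q\ge3$ and $2^kn/8\le q\le2^kn$. Put $W=q\ell/(\alpha\min\{\eps,1\})\ge3$, so that $\delta\le W^{-C(1+\eps)}$. Then $t\ge(C/2)\ln W-1$. Since $\ln(1/\delta)\le8\delta^{-1/8}$, we also have $(t+1)^2\sqrt\delta\le25W^2\delta^{1/4}$. Hence, for a large enough absolute constant $C$,
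\begin{equation}\label{eq:small}
t\ge6\qquad\text{and}\qquad W^2\bigl(2^{-t}+(t+1)^2\sqrt\delta\bigr)\le1/10.
\end{equation}
In particular, $t\ge\ln(1/\delta)/(4\eps)$.

\emph{(a)} Let $U=\lfloor q/(3\alpha)\rfloor$, so that $U\ge1$ and $U\ge q/(6\alpha)$. Each table $\sigma:[q]\times[U]\to\{0,1\}^b$ defines a distribution on datapoints: draw $v\in[U]^q$ uniformly and return $(\sigma(1,v_1),\dots,\sigma(q,v_q))$. The task is to output any entry of the table. Two independent datapoints agree in some coordinate with probability at least $1-(1-1/U)^q\ge1-e^{-3\alpha}\ge\alpha$. So the learner succeeds with at least this probability.

Now let $N\le Ut/6$ and choose $\sigma$ uniformly. The probability that some cell of the table is used by more than $t$ datapoints is at most
\[
qU\binom{N}{t+1}U^{-(t+1)}\le qU\left(\frac{eN}{U(t+1)}\right)^{t+1}\le qU2^{-t}.
\]
Otherwise, condition on the vectors $v$, which are independent of $\sigma$, and apply Lemma~\ref{lem:hidden} with $H=qU$. Since $qU\le\alpha W^2$, \eqref{eq:small} bounds the success probability by
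\[
qU\bigl(2^{-t}+(t+1)\sqrt\delta\bigr)\le\alpha/10.
\]
The same bound therefore holds for some fixed table. Finally, $Ut/6\ge qt/(36\alpha)\ge N_0$ for a small enough $c$.

\emph{(b)} Suppose $N\le\ell qt/(16\alpha)$. Independently for each of the $q$ coordinates, partition $[N]$ at random into $\lceil N/t\rceil$ blocks whose sizes differ by at most one. Every block has size at most $t$. If $N\le t$, there is a single block. Otherwise every block has size at least $\lfloor t/2\rfloor$, so two given indices share a block with probability at least $(\lfloor t/2\rfloor-1)/N\ge t/(4N)$. In either case, we can fix the partitions so that at least a $1-e^{-qt/(4N)}$ fraction of the pairs share a block in some coordinate.

Give every block an independent uniform label, and let datapoint $i$ list the labels of the $q$ blocks containing $i$. A sample from $\bar p_D$ is the value of $f$ on a uniformly random pair of distinct datapoints. So $\ell$ independent samples include a label with probability at least
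\[
1-e^{-\ell qt/(4N)}\ge1-e^{-4\alpha}\ge2\alpha.
\]
The mechanism must therefore output a label with probability at least $\alpha$. But there are at most $qN\le\alpha W^2t$ labels, so Lemma~\ref{lem:hidden} and \eqref{eq:small} bound this probability by $\alpha/10$. This contradiction shows that $N>\ell qt/(16\alpha)\ge\ell N_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:kl}]
Use the same learner with $q=2^{n'}-1\ge3$. For a datapoint in pair $r$, let $\nu$ be the output distribution of a uniformly random other pair. Let the safe model be the equal mixture of $\nu$ and the uniform distribution on $\Lambda$. The model $p_z$ is a mixture of $\nu$, with weight $1-1/n'$, and a point mass in $\Lambda$, with weight $1/n'$. By convexity,
\[
\mathsf{KL}(p_z\,\|\,\safe_a(z_{-a}))\le\Bigl(1-\frac1{n'}\Bigr)+\frac{\log(2(q+1))}{n'}=2.
\]
The proof of Theorem~\ref{thm:lower}(a) gives the lower bound $qt/(36\alpha)$ using only $q\ge3$ and \eqref{eq:small}, which holds for all sufficiently small $\delta$. Take $\alpha=0.9$ and $\eps=\ell=1$.
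\end{proof}

\end{document}
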